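# Two Sharp Accuracy Thresholds for Distributed Optimization under ε-Consensus Constraints in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *D-DistADMM* algorithm of Khatana and Salapaka replaces exact agreement among $n$ agents by the constraints $\|x_i-x_j\|\le\varepsilon$. Its guarantee for the relaxed problem has the form $O(1/k)+O(\varepsilon)$. We determine the communication needed to shrink the second term. We consider convex $L$-Lipschitz objectives on $\mathbb{R}^p$, a solution of norm $O(\varepsilon)$, and a dimension at least a large multiple of $\log n$. The target is an average objective error $\delta L\varepsilon$, with $\delta\le 1/4$ fixed. For randomized protocols on a worst-case directed network, the number of bits per edge is $\Theta(p)$ above $\delta_2=(\sqrt2-1)/2\approx0.2071$ and $\Theta(np)$ below an explicit algebraic number $\delta_1\approx0.1129$. Between the two thresholds it is of order $n+p$, up to a factor $\log n$. If the output must always be feasible, the middle regime disappears, and the cost is $\Theta(np)$ for every $\delta<\delta_2$.

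**keywords:** *Distributed optimization, approximate consensus, directed graphs, communication complexity, lower bounds.*

## I. INTRODUCTION

Let $n$ agents communicate along the edges of a directed graph $\mathcal G(\mathbf V,\mathbf E)$, and let agent $i$ hold a private convex function $f_i:\mathbb R^p\to\mathbb R$. We study the problem

$$\text{minimize}\quad F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad \mathbf x\in\mathcal C, \tag{1}$$

where $\mathcal C=\{(x_1,\dots,x_n):\|x_i-x_j\|\le\varepsilon\text{ for all }i,j\}$. Khatana and Salapaka [1] use (1) as a relaxation of consensus optimization. Their Theorem 2 compares the averaged iterates of *D-DistADMM* with an optimal solution of (1), and its bound is $O(1/k)+O(\varepsilon)$. The second term does not decrease with $k$, and it has the same order as the entire benefit of relaxing consensus. We ask how small any algorithm can make this term.

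Later ADMM schemes for directed graphs return to exact agreement. They use vanishing tolerances [2], exact finite-time consensus [3] or dynamic consensus [4], and they do not seek the optimum of (1). The reference [5] optimizes under proximity constraints, but only between neighbors. Lower bounds for a common decision variable are available in rounds [6], [7] and in bits [8]–[10]. The bounds in [10] grow with $np$, but they count the traffic of the whole network. For exact consensus at a fixed accuracy, $O(p)$ bits per edge suffice.

The closest lower bound that we know comes from computational geometry. The authors in [11] use antipodal and almost orthogonal points to show that $\sqrt2$ is the critical factor for approximating the diameter of a high-dimensional stream; see also [12]. We adapt that configuration for our $\Omega(n)$ bound, and our threshold $\delta_2$ reflects the same factor. In (1), however, the agents must also *resolve* their conflicts by moving. This produces a second threshold, for which we know no precedent.

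The two thresholds are

$$\delta_1=\frac12\max_{0\le\psi<\pi/2}\Big(\cos\psi+\sin\psi-\frac1{\cos\psi}\Big),\qquad \delta_2=\frac{\sqrt2-1}{2}. \tag{2}$$

With $t=\tan\psi$, the expression in parentheses equals $t(1-t)/\sqrt{1+t^2}$. It is largest at the real root $t\approx0.4534$ of $t^3+2t=1$, so $\delta_1\approx0.1129$.

In the Lipschitz, high-dimensional setting of Section IV, the thresholds have the following meaning. Agents that only agree on a common center can reach any error above $\delta_2L\varepsilon$. Agents that also exchange $O(\log n)$ bits each can reach any error above $\delta_1L\varepsilon$. Any fixed smaller error forces $\Omega(np)$ bits across every bisection of the network. Up to a constant, this is the cost of sending one vector from every agent to a single place.

Section II fixes the model and collects standard tools. Section III constructs the protocols. Section IV states the upper and lower bounds, and Section V applies them to *D-DistADMM*. Section VI concludes and contains the proofs of the lower bounds.

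## II. DEFINITIONS, PROBLEM FORMULATION AND ASSUMPTIONS

### A. Notation and Assumptions

All norms are Euclidean, and $t_+=\max\{t,0\}$. The optimal value of (1) is $F^*$. A *bisection* is a partition of $\mathbf V$ into two sets of equal size.

**Assumption 1.** The graph $\mathcal G$ is strongly connected, and $n\ge2$.

**Assumption 2.** Every $f_i$ is convex and $L$-Lipschitz. Problem (1) has a solution $\mathbf x^*$ with $\|x_i^*\|\le R$ for all $i$, where $R\ge3\varepsilon$.

Our hard instances also have nonnegative objectives and compact solution sets, so they meet the assumptions of [1]. By scaling, we take $L=\varepsilon=1$ in Section III and in all proofs of theorems.

### B. Problem Formulation

In a *protocol*, agents send bit strings along the edges of $\mathcal G$, and agent $i$ finally outputs $y_i\in\mathbb R^p$. The agents know $\mathcal G$, their own indices and all parameters. They share a random string, and local computation is unrestricted. The schedule and the lengths of the messages may depend on the random string but not on the objectives. The *load* is the largest total number of bits carried by one edge.

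A run *succeeds* if

$$\mathbf y\in\mathcal C\quad\text{and}\quad F(\mathbf y)\le F^*+\delta L\varepsilon .$$

A protocol is *$\delta$-accurate* if it succeeds with probability at least $2/3$ on every instance satisfying Assumption 2. It is *safe* if $\mathbf y\in\mathcal C$ for every such instance and every random string. A deterministic $\delta$-accurate protocol is safe.

To *broadcast* a message is to send it along a spanning tree directed away from its author. Each edge then carries the message at most once.

### C. Standard Tools

We use Hoeffding's inequality and the following facts.

**(F1)** (Jung [13].) A finite set of diameter at most $1$ lies in a ball of radius $1/\sqrt2$ centered in its convex hull.

**(F2)** (Nets [14].) For $0<\eta\le1$, the unit ball and the unit sphere of $\mathbb R^d$ contain $\eta$-nets with at most $(3/\eta)^d$ points.

**(F3)** (Johnson–Lindenstrauss [15], [14].) Fix $N$ vectors of norm at most $1$ and $\eta,\rho\in(0,1/2)$. Let $\Pi\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries, for a suitable $d=O(\eta^{-2}\log(N/\rho))$. With probability at least $1-\rho$, we have $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta$ for all $u,v$ among these vectors, including $u=v$.

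**(F4)** (Projected gradient steps [16].) Let $X$ be a closed convex set containing $0$, and let $\|g^t\|\le1$. Set $c^1=0$ and $c^{t+1}=\operatorname{Proj}_X(c^t-RT^{-1/2}g^t)$. Then $\sum_{t=1}^T\langle g^t,c^t-c\rangle\le R\sqrt T$ for every $c\in X$ with $\|c\|\le R$.

**(F5)** Let $w_1,\dots,w_m$ be independent, each uniform on the unit sphere of a $d$-dimensional subspace. For fixed vectors with $\|y_j\|\le M$ and for $\eta>0$,

$$\Pr\Big[\sum_j\langle y_j,w_j\rangle\ge\eta m\Big]\le e^{-\eta^2md/(2M^2)}.$$

This is Chernoff's bound, since the even moments of a coordinate of $w_j$ are at most those of $\mathcal N(0,1/d)$.

**(F6)** Two subsets of $\{\pm1\}^N$ of measure at least $\rho$ are within Hamming distance $\sqrt{2N\ln(1/\rho)}$. This follows by applying both tails of McDiarmid's inequality [17] to the distance from one of the sets.

## III. THE PROPOSED PROTOCOLS

By (F1), there is a point $c^*$ with $\|c^*\|\le R$ such that the vectors $z_i=x_i^*-c^*$ satisfy

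$$\|z_i\|\le1/\sqrt2,\qquad\|z_i-z_j\|\le1. \tag{3}$$

The agents maintain a common estimate $c$ of $c^*$. Each agent then moves away from $c$ in a direction computed from its own objective. The first subsection bounds the loss caused by this restriction.

### A. Radial rounding

The following lemma says that a feasible configuration can be projected onto *arbitrary* rays from its center. It remains feasible if every point then retreats by $\delta_1$.

**Lemma 1.** *Let $\|x\|,\|x'\|\le1/\sqrt2$ and $\|x-x'\|\le1$. Let $a,a'$ be unit vectors, and let*

$$0\le t\le(\langle x,a\rangle-\delta_1)_+,\qquad 0\le t'\le(\langle x',a'\rangle-\delta_1)_+ .$$

*Then $\|ta-t'a'\|\le1$.*

*Proof.* The norm is convex in $(t,t')$, and the claim is clear if $t=0$ or $t'=0$. We may therefore take $t=\langle x,a\rangle-\delta_1>0$ and $t'=\langle x',a'\rangle-\delta_1>0$. By the triangle inequality, we may also assume $t+t'>1$.

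Enlarging the space if necessary, write

$$a=\alpha e_1+\omega e_2,\qquad a'=-\alpha e_1+\omega e_2,$$

where $e_1,e_2$ are orthonormal, $\alpha,\omega\ge0$ and $\alpha^2+\omega^2=1$.

Suppose first that $\alpha\le4/5$. Since $\delta_1>1/10$, we have $t,t'\le5/8$. Also $-\langle a,a'\rangle=2\alpha^2-1\le7/25$. Hence

$$\|ta-t'a'\|^2\le\tfrac{25}{64}\big(2+\tfrac{14}{25}\big)=1 .$$

Now let $\alpha>4/5$, so that $\omega<3/5$. Write $x=z+h$ and $x'=z-h$. In this proof, subscripts denote coordinates along $e_1,e_2$. The hypotheses and the parallelogram law give

$$h_1^2+h_2^2\le\tfrac14,\qquad z_1^2+z_2^2+h_1^2+h_2^2\le\tfrac12 .$$

Direct calculation gives

$$\frac{t+t'}2=\alpha h_1+\omega z_2-\delta_1,\qquad \frac{t-t'}2=\alpha z_1+\omega h_2 .$$

Put $Y=\omega z_1^2+\alpha h_2^2$. Using $u\le u^2+1/4$ twice, we obtain

$$\begin{aligned}
\alpha h_1+\omega z_2&\le(\alpha-\omega)h_1^2+\omega(h_1^2+z_2^2)+\frac{\alpha+\omega}4\\
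&\le(\alpha-\omega)\big(\tfrac14-h_2^2\big)+\omega\big(\tfrac12-z_1^2-h_2^2\big)+\frac{\alpha+\omega}4\\
&=\frac{\alpha+\omega}2-Y .
\end{aligned}$$

By (2), it follows that $(t+t')/2\le1/(2\alpha)-Y$. Since $t+t'>1$, this also gives $\alpha Y<(1-\alpha)/2<1/10$. The Cauchy–Schwarz inequality gives

$$\omega^2(\alpha z_1+\omega h_2)^2\le(\alpha^2\omega+\omega^4/\alpha)\,Y .$$

Therefore,

$$\begin{aligned}
\tfrac14\|ta-t'a'\|^2&=\alpha^2\Big(\frac{t+t'}2\Big)^2+\omega^2\Big(\frac{t-t'}2\Big)^2\\
&\le\big(\tfrac12-\alpha Y\big)^2+(\alpha^2\omega+\omega^4/\alpha)Y\\
&=\tfrac14-\alpha Y\big(1-\alpha Y-\alpha\omega-\omega^4/\alpha^2\big).
\end{aligned}$$

The last parenthesis is at least $1-\frac1{10}-\frac12-\frac{81}{400}>0$. $\square$

### B. Local cuts and the sketching step

Given a center $c$ and a radius $s>0$, agent $i$ minimizes $f_i$ over the ball $\|x-c\|\le s$. Denote the minimum by $\varphi_{is}$ and a minimizer by $c+r_{is}a_{is}$, where $\|a_{is}\|=1$ and $0\le r_{is}\le s$. By optimality, $f_i$ has a subgradient $-\beta_{is}a_{is}$ at this point, with $0\le\beta_{is}\le1$ and $\beta_{is}(s-r_{is})=0$. Thus

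$$f_i(c+z)\ge\ell_{is}(z):=\varphi_{is}+\beta_{is}\big(s-\langle a_{is},z\rangle\big)\qquad\text{for all }z. \tag{4}$$

A *step with loss $\theta$* at $c$ gives each agent $i$ a point $y_i$ and a vector $g_i$, with $\|g_i\|\le1$, such that

$$\mathbf y\in\mathcal C,\qquad F(\mathbf y)\le F^*+\theta+\langle\bar g,c-c^*\rangle,\qquad\text{where }\bar g=\frac1n\sum_ig_i. \tag{5}$$

**Lemma 2.** *A step with loss $\delta_2$ requires no communication.*

*Proof.* Take $s=1/2$, $y_i=c+r_{is}a_{is}$ and $g_i=-\beta_{is}a_{is}$. All outputs lie in one ball of radius $1/2$. By (3) and (4),

$$f_i(x_i^*)\ge\ell_{is}(z_i)+\langle g_i,c^*-c\rangle\ge f_i(y_i)-\delta_2+\langle g_i,c^*-c\rangle .$$

Averaging over $i$ proves (5). $\square$

To reduce the loss, the agents solve a cutting-plane model of (1) in a random space of dimension $d$. They then apply Lemma 1 in that space. Let $\eta<1/2$ be the reciprocal of an integer, let $S=\{\eta,2\eta,\dots,1\}$, and put

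$$\mathcal X=\{(\xi_1,\dots,\xi_n)\in(\mathbb R^d)^n:\ \|\xi_i\|\le1/\sqrt2,\ \|\xi_i-\xi_j\|\le1\}.$$

For the radius $0$, set $\varphi_{i0}=f_i(c)$, $r_{i0}=0$ and $a_{i0}=a_{i\eta}$.

---

**Algorithm 1: Sketching step at the center $c$**

1. Draw a fresh matrix $\Pi$ as in (F3) from the shared random string.
2. For every $s\in S$, agent $i$ broadcasts numbers $\hat\varphi_{is}$ and $\hat\beta_{is}\in[0,1]$ within $\eta$ of $\varphi_{is}$ and $\beta_{is}$. It also broadcasts the point $\hat a_{is}$ nearest to $\Pi a_{is}$ in a fixed $\eta$-net of the unit sphere of $\mathbb R^d$. Define
$$\hat\ell_{is}(\xi)=\hat\varphi_{is}+\hat\beta_{is}\big(s-\langle\hat a_{is},\xi\rangle\big).$$
3. All agents compute the same saddle point $(\xi,\mu)$ of
$$W=\min_{\xi\in\mathcal X}\ \max_{\mu}\ \frac1n\sum_{i}\sum_{s\in S}\mu_{is}\hat\ell_{is}(\xi_i),$$
where each $(\mu_{is})_{s\in S}$ is a probability vector.
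4. Agent $i$ finds the least $s\in S$ with $\langle\hat a_{is},\xi_i\rangle\le s$. It sets $s_i=s-\eta$ and $t_i=(r_{is_i}-\delta_1)_+$, and returns
$$y_i=c+\frac{t_i}{1+6\eta}\,a_{is_i},\qquad g_i=-\sum_{s\in S}\mu_{is}\beta_{is}a_{is}.$$

---

The saddle point exists by the minimax theorem. The search in line 4 ends because $s=1$ qualifies.

**Lemma 3.** *Let $\rho\in(0,1/2)$. For a suitable $d=O(\eta^{-2}\log(n/(\eta\rho)))$, Algorithm 1 is a step with loss $\delta_1+16\eta$ with probability at least $1-\rho$. The bound $\|g_i\|\le1$ always holds.*

*Proof.* The last claim is immediate. Assume that the event in (F3) holds for the vectors $a_{is}$ and $z_i$. Then $\|\hat a_{is}-\Pi a_{is}\|\le2\eta$.

*Feasibility.* If $s_i>0$, the minimality in line 4 gives $\langle\hat a_{is_i},\xi_i\rangle>s_i\ge r_{is_i}$. If $s_i=0$, then $t_i=0$. In either case Lemma 1 applies and gives $\|t_i\hat a_{is_i}-t_j\hat a_{js_j}\|\le1$. Since $t_i,t_j\le1$,

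$$\|t_ia_{is_i}-t_ja_{js_j}\|^2\le(1+4\eta)^2+4\eta\le(1+6\eta)^2 .$$

Hence $\mathbf y\in\mathcal C$.

*Cost of the output.* The point $y_i$ is within $\delta_1+6\eta$ of $c+r_{is_i}a_{is_i}$. For $s=s_i+\eta$, the Lipschitz property gives $\varphi_{is_i}\le\varphi_{is}+\eta$, and line 4 gives $\hat\varphi_{is}\le\hat\ell_{is}(\xi_i)$. Therefore,

$$F(\mathbf y)\le\frac1n\sum_i\max_{s\in S}\hat\ell_{is}(\xi_i)+\delta_1+8\eta=W+\delta_1+8\eta. \tag{6}$$

*Value of the model.* By (3), we have $\|\Pi z_i\|^2\le\frac12+\eta$ and $\|\Pi(z_i-z_j)\|^2\le1+4\eta$. Thus the points $\xi_i'=\Pi z_i/(1+2\eta)$ form an element of $\mathcal X$. They satisfy

$$|\langle\hat a_{is},\xi'_i\rangle-\langle a_{is},z_i\rangle|\le2\eta+|\langle\Pi a_{is},\xi_i'\rangle-\langle a_{is},z_i\rangle|\le5\eta .$$

Including the errors in $\hat\varphi_{is}$ and $\hat\beta_{is}$, we get $|\hat\ell_{is}(\xi_i')-\ell_{is}(z_i)|\le8\eta$. Now (4) and the saddle property of $\mu$ give

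$$F^*\ge\frac1n\sum_{i,s}\mu_{is}\ell_{is}(z_i)+\langle\bar g,c^*-c\rangle\ge W-8\eta+\langle\bar g,c^*-c\rangle .$$

Together with (6), this proves (5). $\square$

### C. Updates of the center

---

**Algorithm 2: Outer iteration**

**Initialize:** $c^1=0$ and $T=\lceil49R^2/\eta^2\rceil$.

**Repeat for** $t=1,\dots,T$:

1. Perform a step at $c^t$, obtaining $y_i^t$ and $g_i^t$.
2. Draw a uniformly random agent $i_t$ from the shared string. This agent broadcasts the point $\tilde g^t$ nearest to $g^t_{i_t}$ in a fixed $(\eta/R)$-net of the unit ball.
3. Every agent projects $c^t-RT^{-1/2}\tilde g^t$ onto the ball $\|c\|\le R$ to obtain $c^{t+1}$.

**Output:** $y_i=\frac1T\sum_ty_i^t$.

---

**Lemma 4.** *With probability at least $8/9$, we have $\frac1T\sum_t\langle\bar g^t,c^t-c^*\rangle\le3\eta$. If this event occurs and all $T$ steps have loss $\theta$, then $\mathbf y\in\mathcal C$ and $F(\mathbf y)\le F^*+\theta+3\eta$.*

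*Proof.* By (F4), $\sum_t\langle\tilde g^t,c^t-c^*\rangle\le R\sqrt T$. Replacing $\tilde g^t$ by $g^t_{i_t}$ adds at most $2\eta T$.

The terms $\langle\bar g^t-g_{i_t}^t,c^t-c^*\rangle$ are martingale differences with variance at most $4R^2$. By Chebyshev's inequality, their sum exceeds $6R\sqrt T$ with probability at most $1/9$. Since $7R/\sqrt T\le\eta$, the first claim follows. The second follows by averaging (5) and using the convexity of $F$ and $\mathcal C$. $\square$

## IV. COMMUNICATION COMPLEXITY RESULTS

Throughout this section, implied constants depend only on $\delta$ and $R/\varepsilon$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n$ and $p$, there are $\delta$-accurate protocols of the following kinds:*

1. *for $\delta>\delta_2$, a safe protocol with load $O(p)$;*
2. *for $\delta>\delta_1$, a protocol with load $O(n\log n+p)$;*
3. *for $\delta>0$, a deterministic protocol with load $O(np)$.*

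*Proof.* Choose $\eta$ sufficiently small in terms of $\delta$. Then $T$ and $|S|$ are constants. By (F2), each broadcast in line 2 of Algorithm 2 has $O(p)$ bits. Part 1 follows from Lemmas 2 and 4.

For part 2, use Algorithm 1 with $\rho=1/(9T)$. By Lemmas 3 and 4, with probability at least $7/9$ the output is feasible and has error at most $\delta_1+19\eta$. After subtracting constants, we may assume $f_i(0)=0$, so that $|\varphi_{is}|\le R+1$. Each of the $n|S|$ broadcasts in a step then has $O(d)=O(\log n)$ bits.

For part 3, all agents maintain the same point $\mathbf x^t$ in $X=\{\mathbf x\in\mathcal C:\|x_i\|\le R\text{ for all }i\}$. Every agent $i$ broadcasts a subgradient of $f_i$ at $x_i^t$, rounded to an $(\eta/R)$-net of the unit ball. Apply (F4) with the inner product $\frac1n\sum_i\langle u_i,v_i\rangle$. The average of $T$ iterates has error at most $R/\sqrt T+2\eta$. $\square$

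The next theorem shows that neither threshold can be lowered.

**Theorem 2.** *For every $\delta\in(0,1/4]$ there is $c_0>0$ with the following property. Let $n$ be even, with $2\le n\le e^{c_0p}$. Suppose that a $\delta$-accurate protocol sends at most $B$ bits, in both directions together, across some fixed bisection. Then:*

1. *if $\delta<\delta_1$, then $B=\Omega(np)$;*
2. *if $\delta<\delta_2$ and the protocol is safe, then $B=\Omega(np)$;*
3. *if $\delta<\delta_2$, then $B=\Omega(n+p)$;*
4. *in every case, $B=\Omega(p)$.*

*Proof.* See Subsection VI-A. $\square$

A directed ring has a bisection crossed by only two edges. So does the graph formed from two complete graphs on $n/2$ nodes by joining one pair of nodes in both directions. The second graph has diameter at most three. On these graphs, Theorem 2 bounds the load.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\delta$, $n$ and $p$ be as in Theorem 2. The least load of a $\delta$-accurate protocol, in the worst case over graphs, is as follows.*

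| Accuracy | All protocols | Safe protocols |
|---|---|---|
| $\delta_2<\delta\le1/4$ | $\Theta(p)$ | $\Theta(p)$ |
| $\delta_1<\delta<\delta_2$ | $\Omega(n+p)$ and $O(n\log n+p)$ | $\Theta(np)$ |
| $0<\delta<\delta_1$ | $\Theta(np)$ | $\Theta(np)$ |

## V. CONSEQUENCES FOR *D-DistADMM*

Theorem 2 of [1] concerns averaged iterates $\hat{\mathbf x}$ and $\hat{\mathbf y}\in\mathcal C$. After division by $n$, it bounds

$$F(\hat{\mathbf x})+\frac1n\sum_i\langle\lambda_i,\hat x_i-\hat y_i\rangle-F^* \tag{7}$$

for every $\lambda$. Choose $\lambda_i$ of norm $L$ in the direction of $\hat x_i-\hat y_i$. Then (7) is at least $F(\hat{\mathbf y})-F^*$. Hence a deterministic bound of $\delta L\varepsilon$ on (7), for all $\|\lambda_i\|\le L$, makes $\hat{\mathbf y}$ the output of a safe $\delta$-accurate method.

**Corollary 2.** *Let $n$ and $p$ be as in Theorem 2. Consider a $\delta$-accurate method with $\delta<\delta_1$, or a safe $\delta$-accurate method with $\delta<\delta_2$.*

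1. *Suppose that each edge carries $O(p)$ numbers of $b$ bits per round. Then the method needs $\Omega(n/b)$ rounds in the worst case on a graph of diameter at most three.*
2. *Suppose that the agents interact only through $k$ calls to a consensus routine. Each call takes vectors in $\mathbb R^p$ of norm at most $U$ and returns vectors within $\varepsilon'\le U$ of their average. If the guarantees of the method hold for every routine meeting this specification, then $k=\Omega(n/\log(3U/\varepsilon'))$ on every graph.*

*Proof.* Part 1 follows from Theorem 2 on the two joined complete graphs, after all messages are padded to a common length.

For part 2, fix a bisection. Each half rounds its own average to an $\varepsilon'$-net of the ball of radius $U$ and sends the result to the other half. The mean of the two rounded vectors is an admissible answer for every agent. By (F2), the halves exchange at most $2k\lceil p\log_2(3U/\varepsilon')\rceil$ bits. The proof of Theorem 2 places no restriction on communication within a half, so its bounds apply. $\square$

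In particular, consider deterministic methods in either of these models, with precision independent of $n$ and $p$. They cannot guarantee $\hat{\mathbf y}\in\mathcal C$ together with a bound $A/k+\delta L\varepsilon$ on (7) after $k$ rounds or calls, if $\delta<\delta_2$ and $A$ is independent of $n$ and $p$. Such a bound would give an accuracy below $\delta_2$ for a constant $k$. Thus the $O(\varepsilon)$ term in [1] cannot be removed by a sharper analysis, or by another algorithm with messages of this kind.

## VI. CONCLUSION

For Lipschitz objectives in high dimension, the cost of optimizing under $\varepsilon$-consensus constraints is governed by two explicit accuracy thresholds. Between them, short random sketches can replace full vectors, but only if a chance of infeasibility is accepted.

We have not closed the factor $\log n$ in the middle regime or treated the thresholds themselves. We have also not optimized the dependence on $R/\varepsilon$ or on the distance to a threshold. The lower bounds count bits and do not cover messages of infinite precision. The protocols use knowledge of the graph and, in two cases, shared randomness, neither of which *D-DistADMM* requires.

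### A. Proof of Theorem 2

Let $m=n/2$. Number the agents in each half by $j=1,\dots,m$, and mark quantities of the second half with a prime. In each part we draw a random instance. By averaging, we may fix the shared string so that the success probability over the instance is at least $2/3$.

Call the bits crossing the bisection the *transcript*, and pad it to length $B$. We use two standard properties of two-party protocols [18].

- For a fixed string $\tau\in\{0,1\}^B$, run one half with its incoming bits read from $\tau$, using output $0$ wherever its rules are undefined. The outputs are functions of that half's objectives alone. They are the actual outputs when $\tau$ is the actual transcript.
- If two instances have the same transcript, then so does the instance combining the first half of one with the second half of the other.

Since $2\le n\le e^{c_0p}$, a small $c_0$ makes both $p$ and $p/\ln n$ as large as needed. In particular, additive constants can be absorbed, and for the constants $\eta$ below we may assume

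$$n^2e^{-p\eta^2/2}\le1/6. \tag{8}$$

**Part 1.** Let $\psi$ attain the maximum in (2). Put

$$\alpha=\cos\psi,\qquad\omega=\sin\psi,\qquad\sigma=\frac{\alpha+\omega}2=\frac1{2\alpha}+\delta_1,\qquad\eta=\frac{\delta_1-\delta}2 .$$

Draw independent, uniformly distributed orthonormal pairs $(e_j,v_j)$ in $\mathbb R^p$, and set

$$a_j=\alpha e_j+\omega v_j,\qquad a_j'=-\alpha e_j+\omega v_j .$$

Agent $j$ of the first half receives the direction $a_j$, and agent $j$ of the second half receives $a_j'$. An agent with direction $a$ has the objective

$$f(x)=\max\{\sigma-\langle a,x\rangle,\ \|x\|-1,\ 0\}.$$

This function is convex, $1$-Lipschitz and coercive. A feasible point with $F\le1$ has some component of norm at most $2$, so all its components have norm at most $3$. Since $F^*\le F(0)=\sigma$ and $\sigma+\delta<1$, this applies to every solution and every successful output. In particular, Assumption 2 holds.

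We first bound $F^*$. The points $x_j=(e_j+v_j)/2$ and $x_j'=(-e_j+v_j)/2$ have norm $1/\sqrt2$ and satisfy

$$\|x_j-x_j'\|=1,\qquad\langle a_j,x_j\rangle=\langle a_j',x_j'\rangle=\sigma .$$

Points with different indices have independent uniform directions. By (F5) and (8), with probability at least $5/6$ all squared distances are at most $1+\eta$. Multiplying all points by $1-\eta$ then gives a feasible configuration, and so $F^*\le\eta$.

Next consider the directions that the agents do not know,

$$w_j=-\omega e_j+\alpha v_j,\qquad w_j'=\omega e_j+\alpha v_j .$$

Given all the $a_j$, the vectors $w_j$ are independent and uniform on the unit spheres of $a_j^\perp$. The same holds for the $w'_j$ given all the $a'_j$. Moreover, $e_j=\alpha a_j-\omega w_j$ and $-e_j=\alpha a_j'-\omega w_j'$. A feasible output therefore satisfies

$$1\ge\langle y_j-y_j',e_j\rangle=\alpha\big(\langle y_j,a_j\rangle+\langle y_j',a_j'\rangle\big)-\omega\big(\langle y_j,w_j\rangle+\langle y_j',w_j'\rangle\big).$$

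Put $Z=\sum_j\langle y_j,w_j\rangle$ and $Z'=\sum_j\langle y_j',w_j'\rangle$. Summing over $j$ gives

$$F(\mathbf y)\ge\delta_1-\frac\omega\alpha\cdot\frac{Z+Z'}n .$$

If the run succeeds and $F^*\le\eta$, then $F(\mathbf y)\le\delta_1-\eta$. Since $\omega<\alpha$, it follows that $Z\ge\eta m$ or $Z'\ge\eta m$, with all outputs of norm at most $3$. This event has probability at least $2/3-1/6=1/2$.

For a fixed $\tau$, condition on the objectives of one half and apply (F5) with $d=p-1$ and $M=3$. A union bound over $\tau$ and the two halves gives

$$\tfrac12\le2^{B+1}\exp\big(-\eta^2m(p-1)/18\big).$$

Hence $B\ge\eta^2n(p-1)/36-2$.

**Part 2.** Put $\eta=(\delta_2-\delta)/3$. Give each agent an independent uniform point $u\in\{\pm1/\sqrt{2p}\}^p$ and the objective $\|x-u\|$. Every such instance satisfies Assumption 2. Indeed, $F^*\le F(0)=1/\sqrt2$, so all components of a solution have norm at most $1+\sqrt2$.

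By Hoeffding's inequality and (8), with probability at least $5/6$ all squared distances between the input points are at most $1+\eta$. Scaling them by $1-\eta$ shows that $F^*\le\eta$. Put

$$P=\frac1m\sum_j\|y_j-u_j\|,\qquad P'=\frac1m\sum_j\|y_j'-u_j'\| .$$

With probability at least $1/2$, we thus have

$$P+P'\le2\delta+2\eta=2\delta_2-4\eta<1 .$$

Classify the instances in this event by their transcript and by $\lfloor P/\eta\rfloor$. Some class has probability at least $\rho=\eta2^{-B-2}$. Its projections $\mathcal A$ and $\mathcal A'$ onto the inputs of the two halves each have measure at least $\rho$.

Take any $\mathbf u\in\mathcal A$ and $\mathbf u'\in\mathcal A'$. The combined instance has the transcript of the class, so each half keeps its outputs. The values of $P$ within the class differ by less than $\eta$. Hence $P+P'<2\delta_2-3\eta$ on the combined instance.

The protocol is safe, so this output is also feasible. Let $H_j$ be the Hamming distance between $u_j$ and $-u_j'$. Then

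$$\|u_j-u_j'\|=\sqrt{2(1-H_j/p)}\ge\sqrt2\,(1-H_j/p),$$

and the triangle inequality gives

$$P+P'\ge\frac1m\sum_j\big(\|u_j-u_j'\|-1\big)\ge2\delta_2-\frac{\sqrt2}{mp}\sum_jH_j .$$

Therefore $\sum_jH_j>2\eta mp$. So $\mathcal A$ and $-\mathcal A'$ are more than $2\eta mp$ apart in a cube of dimension $mp$. By (F6), $\ln(1/\rho)\ge2\eta^2mp$. Hence $B\ge\eta^2np-\log_2(4/\eta)$.

**Part 3.** In view of part 4, it suffices to prove $B\ge\Omega(n)-O(1)$. Fix $\sigma\in(\delta,\delta_2)$ and an integer $q$ with $(1-4/q)\sigma\ge\delta$. Put $r=\frac12+\sigma$ and $\kappa=1/(2r^2)-1>0$. By (F5) and a union bound, for small $c_0$ there are $mq$ unit vectors $v_{j,l}$ whose pairwise inner products have absolute value at most $\kappa$.

Draw all labels $l_j,l_j'$ independently and uniformly from $\{1,\dots,q\}$. Following the antipodal construction of [11], use the objectives $\|x-u\|$ with

$$u_j=r\,v_{j,l_j},\qquad u_j'=-r\,v_{j,l_j'} .$$

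Assumption 2 holds as in part 2. Let $\chi_j$ be the indicator of $l_j=l_j'$, and let $\bar\chi$ be the average of these indicators. Two points of norm at most $r$ on different lines $\mathbb Rv_{j,l}$ have squared distance at most $2r^2(1+\kappa)=1$. Shrinking each pair with $\chi_j=1$ to radius $1/2$ therefore gives a feasible configuration. Thus $F^*\le\sigma\bar\chi$.

Put $A_j=\min\{\|y_j-u_j\|/(2\sigma),1\}$, and define $A_j'$ in the same way. For a feasible output, $\chi_j=1$ implies $A_j+A_j'\ge1$.

Fix $\tau$ and condition on the labels of the first half. The variables $A_j(q\chi_j-1)$ are then independent, have mean zero, and lie in intervals of length at most $q$. The same holds for the second half. By Hoeffding's inequality and a union bound, outside an event of probability $(2^{B+1}+1)e^{-n/q^4}$ we have

$$\frac1m\sum_j(A_j+A_j')(q\chi_j-1)<\frac2q\qquad\text{and}\qquad q\bar\chi>1-\frac1q .$$

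When both inequalities hold, a feasible output satisfies

$$F(\mathbf y)-F^*\ge\frac\sigma m\sum_j(A_j+A_j')-\sigma\bar\chi>\sigma\Big((q-1)\bar\chi-\frac2q\Big)>\sigma\Big(1-\frac4q\Big)\ge\delta,$$

so the run fails. Hence $2/3\le2^{B+2}e^{-n/q^4}$, and $B\ge n/q^4-3$.

**Part 4.** Draw a uniform unit vector $v$. Give every agent in the first half the objective $\|x-2v\|$, and every agent in the second half the objective $0$. Then $F^*=0$, and Assumption 2 holds.

Since $\delta\le1/4$, a successful run has some $\|y_j-2v\|\le1/2$. Feasibility gives $\|y_1'-2v\|\le3/2$, so $\langle y_1',v\rangle\ge1/2$ and $\|y_1'\|\le7/2$. The vector $y_1'$ is determined by the transcript. By (F5), $2/3\le2^Be^{-p/98}$, and hence $B\ge p/98-1$. $\square$
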